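# Unconditional Compositional Generalization Certificates via Character Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Two exact modules can agree on their shared subgroup in all but one diagonal entry and still have a product table far from every exact compositional predictor. The stratified certificate of Sargsyan excludes such pairs by requiring an overlap mismatch below one in operator norm. We remove this hypothesis, and we remove the factor $\sqrt d$ from the loss bounds. In operator norm, we determine the best possible gluing bound exactly. In Frobenius norm, we construct a predictor of the same dimension whose distance from any two exact modules is within a factor of ten of the minimum. For factors of order at most $N$ and normal overlap, this distance is at most $14\sqrt N$ times the root-mean-square mismatch. The order $\sqrt N$ is optimal, already for a central overlap of order six. For arbitrary overlap we obtain $10N^{3/2}$. The main step repairs incompatible characters while changing few dimensions. It also gives explicit stability constants for every finite graph of finite groups.

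## 1 Introduction

There are groups of orders $384$ and $486$, sharing a central subgroup of order six, that have the following pair of representations in dimension $64$. On the shared subgroup, both are diagonal and they differ only in the last entry. Yet their cross products have mean squared Frobenius distance at least $127$ from those of every exact compositional predictor in that dimension. For comparison, independent random unitaries have mean squared distance $128$.

Thus a small disagreement on the overlap can be expensive to remove. This paper measures the expense and uses the answer to certify arbitrary pairs of modules.

**Setup.** We work in the framework of Sargsyan [12]. Two modules assign unitary matrices to the elements of finite groups $A$ and $B$, which meet in $C$. A cross-region prediction is a product of one matrix from each module. Theorem 7 of [12] assumes exact local corrections, with errors $\alpha_A,\alpha_B$, whose restrictions to $C$ differ by $\tau<1$ in operator norm. It produces a representation of $A*_CB$ whose predictions are within
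$$\delta\le\alpha_A+\alpha_B+4\tau$$
of the model's products. Its lower bound on the root loss then subtracts $\sqrt d\,\delta$.

**Mechanism.** Gluing has two costs. Restrictions of the same type are matched by a basis change, at a cost controlled by an absolute constant. Restrictions of different types cannot be matched until some irreducible summands of the modules are replaced. That is an integer problem about characters. We solve it by moving slightly toward the regular character, which makes room to round without creating negative multiplicities.

**Related work.** Operator-norm correction of a single module is provided by Kazhdan [9] and Burger, Ozawa and Thom [2]. Gowers and Hatami [6], De Chiffre, Ozawa and Thom [3], and de la Salle [13] treat other norms, allowing the dimension to grow. Akhtiamov and Dogon [1] restore the dimension when irreducible degrees are bounded. Our Lemma 5 is a version of these arguments.

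Averaging to obtain an intertwiner is standard. Miglioli [11] proved that $\tau<\sqrt2$ already forces equivalence, and the control of a polar factor by a sector is classical (see Horn and Steinberg [7]). Neither fact is claimed here. What we add in operator norm is the exact gluing bound and examples that approach it.

Apart from [12], the closest work is that of Gerasimova and Shchepin [4]; see also [5]. Adapting Lazarovich and Levit [10], they prove that virtually free groups are stable in normalized Schatten norms. The plan of correcting multiplicities and then conjugating comes from these papers. The gluing estimate in [4] is linear, but its constant comes from a lemma on cones and depends on the groups in an unspecified way. We bound this constant polynomially for amalgams and find its order for normal overlap.

**Contributions.**

**1. A certificate for every pair of modules.** No smallness or type agreement is assumed, and the Frobenius bounds contain no dimension factor (Section 3).

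**2. The exact operator-norm bound.** We find the optimal $\delta$ as a function of $(\alpha_A,\alpha_B,\tau)$. For exact modules and $\tau\le\sqrt2$ it is $\tau\sqrt{4-\tau^2}$ (Section 4).

**3. The cost of type disagreement.** We determine the Frobenius gluing distance of every exact pair up to a factor of ten. For normal overlap, the worst-case constant has order $\sqrt N$ (Section 5).

**4. Any number of modules.** The construction extends to finite graphs of finite groups (Section 6).

Complete proofs are in the appendices.

## 2 Setup and Definitions

Let $A,B$ be finite subgroups generating $G$. Put $C=A\cap B$, $\widetilde G=A*_CB$ and $N=\max(|A|,|B|)$. The overlap is *normal* if $C$ is normal in both factors; central overlaps are examples. Representations are unitary, Frobenius norms are unnormalized, and expectations over groups are uniform. We use basic character theory as in [8].

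**Definition 1** (Exact predictor)**.** An exact predictor is a map $\widehat y(a,b)=\widetilde\rho(ab)$ on $A\times B$, where $\widetilde\rho\in\mathrm{Hom}(\widetilde G,\mathrm U(d))$. Its overlap type is the equivalence class of $\widetilde\rho|_C$.

By the universal property, giving $\widetilde\rho$ is the same as giving representations of $A$ and $B$ that are equal on $C$.

**Definition 2** (Local errors)**.** For $H=A,B$, let $F_H:H\to\mathrm U(d)$ be any map, and put $S(a,b)=F_A(a)F_B(b)$. A *correction* is any representation $\widehat\rho_H:H\to\mathrm U(d)$. Set
$$\alpha_H=\max_h\|F_H(h)-\widehat\rho_H(h)\|_{\rm op},\qquad \beta_H=\max_h\|F_H(h)-\widehat\rho_H(h)\|_F,$$
$$\tau=\max_{c\in C}\|\widehat\rho_A(c)-\widehat\rho_B(c)\|_{\rm op},\qquad \bar\tau^2=\mathbb E_{c\in C}\|\widehat\rho_A(c)-\widehat\rho_B(c)\|_F^2 .$$
The defects that can be measured without a correction are
$$\bar\varepsilon_H^2=\mathbb E_{g,h\in H}\|F_H(gh)-F_H(g)F_H(h)\|_F^2,\qquad \bar\zeta^2=\mathbb E_{c\in C}\|F_A(c)-F_B(c)\|_F^2 .$$

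**Definition 3** (Type gap and repair dimension)**.** Let $\rho,\rho'$ be $d$-dimensional representations of a finite group, with irreducible multiplicities $m_\psi,m'_\psi$. The codimension of a largest common summand is
$$\operatorname{gap}(\rho,\rho')=d-\sum_\psi\psi(1)\min(m_\psi,m'_\psi)=\tfrac12\sum_\psi\psi(1)|m_\psi-m'_\psi| .$$
Put $k=\operatorname{gap}(\widehat\rho_A|_C,\widehat\rho_B|_C)$. The *repair dimension* is
$$R=\min\{\operatorname{gap}(\widehat\rho_A,\rho'_A)+\operatorname{gap}(\widehat\rho_B,\rho'_B)\},$$
where $\rho'_A,\rho'_B$ range over $d$-dimensional representations with equivalent restrictions to $C$.

Both numbers depend only on characters, and $R=0$ exactly when $k=0$.

**Definition 4** (Loss and separation [12])**.** Fix a target $\rho_t\in\mathrm{Hom}(G,\mathrm U(d))$ and a distribution $\mu$ on $A\times B$. A matrix output $Z$ has loss $\mathcal L(Z)=\mathbb E_\mu\|Z(a,b)-\rho_t(ab)\|_F^2$. The separation $c_{\rho_t}(\sigma;\mu)$ is the infimum of the loss over exact predictors of type $\sigma$.

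## 3 The Unconditional Generalization Certificate

### 3.1 Correction, alignment, and repair

**Lemma 5** (Local correction)**.** *Every map $F_H$ has a correction with $\beta_H\le8\sqrt{|H|}\,\bar\varepsilon_H$.*

**Lemma 6** (Alignment)**.** *Let $\sigma_1,\sigma_2$ be $d$-dimensional representations of a finite group. Let $\tau$ be their maximum operator distance and $\bar\tau$ their root-mean-square Frobenius distance.*

*(a) We have $2\operatorname{gap}(\sigma_1,\sigma_2)\le\bar\tau^2$.*

*(b) If they are equivalent, there is a unitary $u$ with $u\sigma_1u^*=\sigma_2$ and $\|u-I\|_F\le\bar\tau$.*

*(c) If $\tau<\sqrt2$, they are equivalent, and the same $u$ satisfies $\|u-I\|_{\rm op}\le\tau$.*

The next result is the main new ingredient. Its bounds do not involve $d$.

**Proposition 7** (Character repair)**.** *For every overlap, $R\le4N|C|k+N^3$. For normal overlap, $R\le4|C|k+4N$.*

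### 3.2 Main theorem

Define
$$\delta^\star(\alpha_A,\alpha_B,\tau)=2\sin\min\Big\{\frac\pi2,\ \arcsin\frac{\alpha_A}2+\arcsin\frac{\alpha_B}2+2\arcsin\frac\tau2\Big\}.$$

**Theorem 8** (Unconditional stratified certificate)**.** *For any maps $F_A,F_B$ and any corrections, there is an exact predictor $\widehat y$ in dimension $d$, of type $\sigma_F$, with the following properties.*

***Construction.*** *We have*
$$\max_{a,b}\|S(a,b)-\widehat y(a,b)\|_{\rm op}\le\delta^\star(\alpha_A,\alpha_B,\tau),\tag{1}$$
$$\Delta:=\max_{a,b}\|S(a,b)-\widehat y(a,b)\|_F\le\beta_A+\beta_B+2\bar\tau+6\sqrt R\le\beta_A+\beta_B+K\bar\tau,\tag{2}$$
*where one may take*
$$K=\begin{cases}2&\text{if }k=0,\\ 14\sqrt N&\text{if the overlap is normal},\\ 10N^{3/2}&\text{in all cases}.\end{cases}$$
*If $\tau<\sqrt2$ or $\bar\tau<\sqrt2$, then $k=0$. Whenever $k=0$, the type $\sigma_F$ is the common type of the corrections.*

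***Target comparison.*** *For a matrix output $Z$, put $\kappa^2=\mathbb E_\mu\|Z-S\|_F^2$. Put $\bar\eta_A^2=\mathbb E_\mu\|F_A(a)-\rho_t(a)\|_F^2$, and define $\bar\eta_B$ likewise. Then*
$$\Big[\sqrt{c_{\rho_t}(\sigma_F;\mu)}-\Delta-\kappa\Big]_+^2\le\mathcal L(Z)\le(\bar\eta_A+\bar\eta_B+\kappa)^2 .\tag{3}$$

**Corollary 9** (A certificate from measured defects)**.** *For any $F_A,F_B$, there is an exact predictor satisfying (3) with*
$$\Delta\le88N^2(\bar\varepsilon_A+\bar\varepsilon_B)+10N^{3/2}\bar\zeta .$$
*For normal overlap, this improves to*
$$\Delta\le120N(\bar\varepsilon_A+\bar\varepsilon_B)+14\sqrt N\,\bar\zeta .\tag{4}$$

When $\tau<1$, our predictor is the one constructed in [12]. Hence $\Delta\le\sqrt d\,\delta$. Also $\bar\eta_H$ is at most $\sqrt d$ times the maximum operator error, so (3) implies both loss bounds of [12, Theorem 7]. Subadditivity of $x\mapsto\sin\min(x,\pi/2)$ gives $\delta^\star\le\alpha_A+\alpha_B+2\tau$. Errors confined to a few coordinates now cost the same in every ambient dimension.

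For example, take exact two-dimensional quaternion modules of a common wrong type. Their separation on the four cross pairs is four [12, Proposition 9], and $\bar\tau\le\tau$. The guarantee in terms of $\tau$ improves from $\mathcal L(S)\ge[2-4\sqrt2\,\tau]_+^2$ to $\mathcal L(S)\ge[2-2\tau]_+^2$.

**Proof sketch.** **Why few dimensions need repair.** Averaging the two characters over elements identified by gluing and conjugation makes them compatible. The resulting multiplicities may be negative or fractional. We mix in a multiple of the regular character and round in an explicit lattice of compatible virtual characters. For normal overlap, Clifford theory reduces the rounding to a coin problem.

**Why the predictor is close.** Replacing $R$ dimensions changes each product by a matrix of rank at most $R$. The restrictions then have the same type, and Lemma 6 aligns them.

**Why the loss bounds follow.** As in [12], they are triangle inequalities in $L^2(\mu)$. All errors are now measured in the norm of the loss. Appendix C gives the details.

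## 4 The Exact Operator-Norm Bound

Inequality (1) cannot be improved at any value of its three parameters.

**Proposition 10** (Sharpness)**.** *Let $x_A,x_B,x\in[0,2]$ and $\epsilon>0$. There are a finite group $G$, maps $F_H$ with $F_H(1)=I$, and corrections with $\alpha_H\le x_H$ and $\tau\le x$, such that every exact predictor $y$ satisfies*
$$\max_{a,b}\|S(a,b)-y(a,b)\|_{\rm op}\ge\delta^\star(x_A,x_B,x)-\epsilon .$$

The overlap is a Pauli group, and each factor adjoins a Hadamard matrix. The two modules differ by opposite phases on a coordinate vector and on its Hadamard transform. Pauli matrices keep these vectors almost orthogonal, so the overlap detects the phase only once. The Hadamard matrix exchanges them, so one cross product contains the phase twice. Appendix D has the calculation.

## 5 The Cost of Type Disagreement

Both $\bar\tau$ and $\sqrt R$ are necessary in (2), for every pair of exact modules.

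**Proposition 11** (Lower bound for every instance)**.** *If $F_H=\widehat\rho_H$ for $H=A,B$, then every exact predictor $y$ satisfies*
$$\big(\mathbb E_{a,b}\|S(a,b)-y(a,b)\|_F^2\big)^{1/2}\ge\max\{\bar\tau/2,\sqrt R\}.$$
*Consequently the maximum error $\Delta$ of Theorem 8 is at most ten times the root-mean-square error of any exact predictor.*

We now exhibit a large repair dimension. Let $q\ge3$ be a power of three, and let $p$ be the power of two with $q/2<p<q$. Let $E_2,E_3$ be extraspecial groups of orders $2p^2,3q^2$, with centers $C_2,C_3$. Their irreducible representations with nontrivial central character have dimensions $p$ and $q$, respectively. Put
$$G=E_2\times E_3,\qquad A=E_2\times C_3,\qquad B=C_2\times E_3 .$$
Then $C\cong\mathbb Z/6$ is central and $N=6q^2$.

**Proposition 12** (Optimal dependence on the group order)**.** *For these groups there are exact modules with*
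$$k=1,\qquad\bar\tau^2=2,\qquad R\ge2d-1\ge N/12 .$$
*For these groups, any valid constant $K$ in a bound $\Delta\le\beta_A+\beta_B+K\bar\tau$ is therefore at least $\sqrt N/5$. Likewise, the two coefficients in (4) cannot be reduced below $N/50$ and $\sqrt N/5$, respectively.*

The obstruction is divisibility. In a compatible pair, a faithful character of $C$ has multiplicity divisible by $pq$. Separate modules can give it consecutive multiplicities below $pq$, one divisible by $p$ and the other by $q$. The opening example has $p=8$, $q=9$, and multiplicities $64$ and $63$.

## 6 Gluing Any Number of Modules

Take a finite connected graph with $m\ge1$ edges, loops allowed, and a spanning tree. Each vertex $v$ carries a finite group $H_v$. Each edge $e$, directed from $e^-$ to $e^+$, carries a group $C_e$ with embeddings $i_e^\pm:C_e\to H_{e^\pm}$. Let $N$ be the maximum and $L$ the least common multiple of the orders $|H_v|$.

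A *system* consists of representations $\rho_v:H_v\to\mathrm U(d)$ and unitaries $s_e$, with $s_e=I$ on the tree. Its mismatches are
$$\bar\tau_e^2=\mathbb E_{c\in C_e}\|s_e\rho_{e^-}(i_e^-c)s_e^*-\rho_{e^+}(i_e^+c)\|_F^2 .$$
Systems with zero mismatches are exactly the representations of the fundamental group of this graph of groups.

**Theorem 13** (Explicit stability)**.** *Every system can be changed into one with zero mismatches, in the same dimension, by moving each $\rho_v(h)$ and each $s_e$ at most $12mN\sqrt L\sum_e\bar\tau_e$ in Frobenius norm.*

Dividing by $\sqrt d$ gives the same constant in the normalized Hilbert–Schmidt norm. This makes the Hilbert–Schmidt gluing estimate of [4] explicit for all finitely generated virtually free groups.

## 7 Discussion and Conclusion

**What is settled.** The certificate needs no alignment hypothesis. Its operator-norm construction bound is exact. For exact modules, its Frobenius bound is optimal in each instance up to a factor of ten. For normal overlap, the powers of $N$ in (2) and (4) are optimal.

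**Scope and limitations.** For arbitrary overlap, we only place the exponent of $N$ in the best constant $K$ between $1/2$ and $3/2$. The absolute constants in the Frobenius bounds are not optimized. The optimality statements concern the construction of the predictor. The separation in (3) must still be evaluated for the task, and when $k>0$ it is evaluated at a repaired type that need not be unique. As in [12], the results concern matrix loss, and the predictor need not descend from $\widetilde G$ to $G$.

# A Proofs of Correction and Alignment

*Proof of Lemma 5.* We use the dilation of [3, 13]. Drop the subscript $H$. Let $\pi$ act on $L^2(H;\mathbb C^d)\oplus\mathbb C^d$ by right translation on the first summand and trivially on the second. Define an isometry into the first summand by $(V\xi)(g)=F(g)\xi$. The numbers $\epsilon(h)=\|\pi(h)V-VF(h)\|_F$ satisfy $\mathbb E\,\epsilon(h)^2=\bar\varepsilon^2$. In particular, $\epsilon(h)\le\sqrt{|H|}\,\bar\varepsilon$.

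Put $P=VV^*$ and $X=\mathbb E\,\pi(h)P\pi(h)^*$. Then $0\le X\le I$, $\operatorname{tr}X=d$, and $X$ commutes with $\pi$. Hence $\operatorname{tr}X^2=\operatorname{tr}PX$, and
$$\operatorname{tr}(X-X^2)=\mathbb E\|(I-P)\pi(h)V\|_F^2\le\bar\varepsilon^2 .$$
Let $Q$ be the spectral projection of $X$ for $[1/2,1]$. It commutes with $\pi$, so $\operatorname{tr}PQ=\operatorname{tr}XQ$. Summing over the eigenvalues $x$ of $X$ gives
$$j:=|\operatorname{rank}Q-d|\le\sum_x\min(x,1-x)=\|P-Q\|_F^2\le2\bar\varepsilon^2 .$$

While the range of $Q$ has dimension above $d$, delete irreducible summands from it. Then add lines from the trivial summand $\mathbb C^d$ until the dimension is $d$. Call the resulting invariant projection $Q'$. If $j=0$, nothing changes. Otherwise, since irreducible degrees are at most $\sqrt{|H|}$,
$$\|Q-Q'\|_F^2\le j+2(\sqrt{|H|}-1)\le2\sqrt{|H|}\,j .$$
In both cases $\|P-Q'\|_F\le(\sqrt2+2|H|^{1/4})\bar\varepsilon$.

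Write $Q'V=W|Q'V|$, where $W$ is an isometry of $\mathbb C^d$ onto the range of $Q'$. Since $Q'V$ is a contraction,
$$\|W-V\|_F^2=2d-2\operatorname{tr}|Q'V|\le2d-2\operatorname{tr}PQ'=\|P-Q'\|_F^2 .$$
The representation $\widehat\rho=W^*\pi W$ therefore satisfies
$$\|\widehat\rho(h)-F(h)\|_F=\|\pi(h)W-WF(h)\|_F\le\epsilon(h)+2\|W-V\|_F\le8\sqrt{|H|}\,\bar\varepsilon .\qquad\square$$

*Proof of Lemma 6.* The contraction $T=\mathbb E\,\sigma_2(c)\sigma_1(c)^*$ is the Frobenius-orthogonal projection of $I$ onto the space of intertwiners. Thus $\operatorname{tr}T=\|T\|_F^2$, and
$$\tfrac12\bar\tau^2=d-\|T\|_F^2=\|I-T\|_F^2 .\tag{5}$$

(a) The image of $T$ is a common summand. Hence $\|T\|_F^2\le\operatorname{rank}T\le d-\operatorname{gap}(\sigma_1,\sigma_2)$.

(b) The polar part of $T$ is a unitary intertwiner from $(\ker T)^\perp$ to $\operatorname{im}T$. The complements of these spaces have equal multiplicities, so it extends to a unitary intertwiner $u$ with $T=u|T|$. Since $I-T$ is orthogonal to $u$,
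$$\operatorname{tr}u=\operatorname{tr}(T^*u)=\operatorname{tr}|T|\ge\|T\|_F^2 .$$
By (5), $\|u-I\|_F^2=2d-2\operatorname{tr}u\le\bar\tau^2$.

(c) Write $\tau=2\sin(\theta/2)$ with $0\le\theta<\pi/2$. Each $\sigma_2(c)\sigma_1(c)^*$ is unitary, with spectrum in the convex set
$$\Sigma=\{z:|\arg z|\le\theta,\ \operatorname{Re}z\ge\cos\theta\}.$$
So $\xi^*T\xi\in\Sigma$ for every unit vector $\xi$. In particular, $T$ is invertible and the representations are equivalent. If $u\xi=\omega\xi$, then $\xi^*T\xi=\omega\,\xi^*|T|\xi$ with $\xi^*|T|\xi>0$. Thus $|\arg\omega|\le\theta$, and $|\omega-1|\le\tau$. □

# B Proofs of the Repair Bounds

We prove the general bound in the setting of Section 6. Let $k_e$ be the gap between the two restrictions to $C_e$.

**Lemma 14** (Repair on a graph)**.** *Put $\Theta=N^2$ if there are two vertices, and $\Theta=NL$ otherwise. There are $d$-dimensional representations $\rho'_v$, with equivalent restrictions along every edge, such that*
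$$\operatorname{gap}(\rho_v,\rho'_v)\le r:=2N\sum_e|C_e|k_e+\tfrac12N\Theta .$$

*Proof.* If $r\ge d$, use trivial representations. Assume $r<d$.

On the disjoint union of the $H_v$, let $\sim$ be the equivalence relation generated by conjugacy within each group and by $i_e^-c\sim i_e^+c$. Call its classes *fusion classes*. If $g\sim h$, then $g$ and $h$ have the same order, and $g^j\sim h^j$ for all $j$.

Let $\mathcal V$ be the real vector space of complex functions that are constant on fusion classes, vanish at the identities, and satisfy $f(g^{-1})=\overline{f(g)}$. Let $\Lambda\subset\mathcal V$ consist of the functions that are virtual characters on every $H_v$.

**Rounding.** We claim that every $f\in\mathcal V$ is within $\Theta/2$ of $\Lambda$ in the supremum norm.

For $g$ of order $n>1$, let $Y$ be the union of the fusion classes of the powers $g^j$ with $j\in(\mathbb Z/n)^\times$. These sets are closed under inversion and partition the nonidentity elements. It therefore suffices to round on one $Y$, using functions supported there.

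The set $J=\{j\in(\mathbb Z/n)^\times:g^j\sim g\}$ is a subgroup. Its index $s$ is the number of fusion classes in $Y$, so $s|J|\le n$. For each $n$th root of unity $\omega$, put
$$w_\omega(h)=\sum_{j\in(\mathbb Z/n)^\times:\ g^j\sim h}\omega^j .$$
This function lies in $\mathcal V$, is supported on $Y$, and is bounded by $|J|$. The function $\frac1n\sum_\omega\omega^{-j}w_\omega$ is the indicator of the class of $g^j$. Hence some $s$ of the $w_\omega$ are linearly independent over $\mathbb C$. The functions in $\mathcal V$ supported on $Y$ form a real space of dimension $s$, so these $s$ functions are a real basis of it.

Let $L_Y$ be the least common multiple of the orders of the groups that meet $Y$. We check that $L_Yw_\omega\in\Lambda$. For such a group $H_v$ and an irreducible character $\psi$, the sum
$$\sum_{h\in H_v}w_\omega(h)\overline{\psi(h)}$$
is an algebraic integer in the $L$th cyclotomic field. For $l$ coprime to $L$, consider the automorphism raising roots of unity to the power $l$. It sends $w_\omega(h)$ to $w_\omega(h^l)$ and $\psi(h)$ to $\psi(h^l)$. Since $h\mapsto h^l$ permutes $H_v$, the sum is fixed. It is therefore a rational integer. As $|H_v|$ divides $L_Y$, we get $\langle L_Yw_\omega,\psi\rangle\in\mathbb Z$.

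Expand $f|_Y$ in the chosen functions $L_Yw_\omega$ and round each coefficient to a nearest integer. The pointwise error is at most $s|J|L_Y/2\le nL_Y/2$. Always $nL_Y\le NL$. Suppose there are two vertices. If $Y$ meets one group, then $nL_Y\le N^2$. If it meets both, then $n$ divides both orders, so $nL_Y$ is at most their product. This proves the claim.

**Averaging.** Let $\chi$ be the function equal to the character of $\rho_v$ on each $H_v$. Let $\chi_0$ be its average over fusion classes. We have $|\chi(i_e^-c)-\chi(i_e^+c)|\le2k_e$. Two conjugacy classes in one fusion class are joined by a chain that uses each pair $(e,c)$ at most once. Hence
$$\|\chi-\chi_0\|_\infty\le2\sum_e|C_e|k_e .$$

**Positivity.** Let $\iota$ be the indicator of the identities. The function $(1-r/d)\chi_0+r\iota-d$ lies in $\mathcal V$. Round it to $\Lambda$ and add back the constant $d$. The result $\chi'$ is constant on fusion classes and is a virtual character of degree $d$ on each $H_v$. Moreover,
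$$\chi'=(1-r/d)\chi+r\iota+\nu,\qquad\|\nu\|_\infty\le r/N .$$
For an irreducible character $\psi$ of $H_v$, we have $\langle r\iota,\psi\rangle=r\psi(1)/|H_v|\ge r/N$. Cauchy–Schwarz gives $|\langle\nu,\psi\rangle|\le r/N$. Therefore
$$\langle\chi',\psi\rangle\ge(1-r/d)\langle\chi,\psi\rangle\ge0 .$$
So $\chi'|_{H_v}$ is the character of a representation $\rho'_v$, which shares with $\rho_v$ a summand of dimension at least $(1-r/d)d=d-r$. The edge restrictions are equivalent because their characters agree. □

*Proof of Proposition 7.* Lemma 14, for two vertices and one edge, gives $R\le2r=4N|C|k+N^3$.

Now let the overlap be normal, and put $n=N/|C|$. Each $H\in\{A,B\}$ acts on the irreducible characters of $C$. By Clifford's theorem [8, Theorem 6.2], an irreducible character $\psi$ of $H$ restricts to $f_\psi\sum_{\lambda\in o}\lambda$, for one $H$-orbit $o$ and a positive integer $f_\psi$. We say that $\psi$ lies over $o$. For $\lambda\in o$, Frobenius reciprocity gives $\operatorname{Ind}_C^H\lambda=\sum_{\psi\text{ over }o}f_\psi\psi$. Comparing degrees,
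$$|o|\sum_{\psi\text{ over }o}f_\psi^2=[H:C].$$
Let $g_o$ be the greatest common divisor of these $f_\psi$, and let $E_o$ be their maximum. Then $E_o^2\le n$, and $g_o^2$ divides $[H:C]$. Let $M_H$ be the largest integer whose square divides $[H:C]$. The integer $M=M_AM_B$ is at most $n$ and is divisible by every $g_o$.

We use a classical bound for the coin problem: every multiple $x$ of $g_o$ with $x\ge E_o(E_o-1)$ is a sum of the $f_\psi$ over $o$, with repetitions. Indeed, $x$ lies in the subgroup of $\mathbb Z/E_o$ that they generate. So it is congruent to a sum of at most $E_o-1$ of them. This sum is at most $x$, and the difference is filled by copies of $E_o$.

Let $p_H(\lambda)$ be the multiplicity of $\lambda$ in $\widehat\rho_H|_C$. Fix an orbit $O$ of the group generated by the two actions. All characters in $O$ have the same degree. Let $m_O$ be the smallest value taken by $p_A$ or $p_B$ on $O$.

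Form a bipartite multigraph whose vertices are the $A$-orbits and $B$-orbits in $O$, with one edge for each $\lambda\in O$ joining its two orbits. This graph is connected, and $p_H$ is constant on $H$-orbits. Following a simple path gives
$$p_H(\lambda)-m_O\le\sum_{\lambda'\in O}|p_A(\lambda')-p_B(\lambda')|\qquad(\lambda\in O).\tag{6}$$

We modify both modules so that all $\lambda\in O$ have one multiplicity $z_O\le m_O$. If $m_O<2n$, delete everything over $O$ and put $z_O=0$. Otherwise, let $z_O$ be the largest multiple of $M$ not exceeding $m_O$. Then $z_O\ge m_O-n\ge n$.

In this second case, treat each $H$ and each $H$-orbit $o\subset O$ separately. Delete summands over $o$ one at a time, stopping as soon as the multiplicity $p'$ of $\lambda\in o$ is at most $z_O-E_o(E_o-1)$. The multiplicity starts at $z_O$ or above and falls by at most $E_o$ per step. Hence
$$p'\ge z_O-E_o^2\ge m_O-2n .$$
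The difference $z_O-p'$ is a multiple of $g_o$ and is at least $E_o(E_o-1)$. We can therefore add summands over $o$ to reach $z_O$.

After doing this for every $O$, the two restrictions are equivalent and have dimension at most $d$. Pad both modules with trivial summands. In either case above, the multiplicity deleted at $\lambda\in O$ is at most $p_H(\lambda)-m_O+2n$. Using (6), $|O|\le|C|$ and $\sum_\lambda\lambda(1)\le|C|$, the dimension deleted from each module is at most
$$|C|\sum_\lambda\lambda(1)|p_A(\lambda)-p_B(\lambda)|+2n|C|=2|C|k+2N .$$
Adding the two modules proves the bound. □

# C Proof of the Unconditional Certificate

*Proof of Theorem 8.* Choose $\rho'_A,\rho'_B$ attaining $R$. Conjugate each so that it equals $\widehat\rho_H$ on an invariant subspace of codimension $\operatorname{gap}(\widehat\rho_H,\rho'_H)$. Then
$$\rho'_A(a)\rho'_B(b)-\widehat\rho_A(a)\widehat\rho_B(b)$$
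has rank at most $R$ and operator norm at most two. Its Frobenius norm is at most $2\sqrt R$, and its trace has modulus at most $2R$. Since
$$\bar\tau^2=2d-2\operatorname{Re}\mathbb E_c\operatorname{tr}\big(\widehat\rho_A(c)\widehat\rho_B(c^{-1})\big),$$
the repaired pair has squared mismatch at most $\bar\tau^2+4R$.

Lemma 6(b) aligns this pair by a unitary with $\|u-I\|_F\le\bar\tau+2\sqrt R$. Define the exact predictor
$$\widehat y(a,b)=u\rho'_A(a)u^*\rho'_B(b).$$
Correction changes a product by at most $\beta_A+\beta_B$, repair by at most $2\sqrt R$, and conjugation by at most $2\|u-I\|_F$. Their sum gives the first inequality in (2).

If $k=0$, then $R=0$ and $\rho'_H=\widehat\rho_H$. This gives $K=2$ and identifies $\sigma_F$. By Lemma 6(a) and (c), this case includes $\bar\tau<\sqrt2$ and $\tau<\sqrt2$.

If $k\ge1$, then $N\ge2$ and $k\le\bar\tau^2/2$. Proposition 7 gives $R\le3N^3k\le\frac32N^3\bar\tau^2$ in general, and $R\le8Nk\le4N\bar\tau^2$ for normal overlap. These yield the other two values of $K$.

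Inequality (1) is automatic when $\tau\ge\sqrt2$, because then $\delta^\star=2$. Suppose $\tau<\sqrt2$. For unitaries, put $\angle(U,V)=2\arcsin(\|U-V\|_{\rm op}/2)$. This is the largest spherical distance between $U\xi$ and $V\xi$ over unit vectors $\xi$, so it is a bi-invariant metric. Hence
$$\angle\big(S(a,b),\widehat y(a,b)\big)\le2\arcsin\frac{\alpha_A}2+2\arcsin\frac{\alpha_B}2+2\angle(u,I).$$
Lemma 6(c) gives $\angle(u,I)\le2\arcsin(\tau/2)$, which proves (1).

Finally, work in the Frobenius $L^2(\mu)$ norm. The output $Z$ is within $\Delta+\kappa$ of $\widehat y$, which is at distance at least $\sqrt{c_{\rho_t}(\sigma_F;\mu)}$ from the target. This proves the lower bound in (3). The upper bound follows from Minkowski's inequality and
$$\|S(a,b)-\rho_t(ab)\|_F\le\|F_A(a)-\rho_t(a)\|_F+\|F_B(b)-\rho_t(b)\|_F .\qquad\square$$

*Proof of Corollary 9.* Use the corrections of Lemma 5. Since $\bar\tau\le\bar\zeta+\beta_A+\beta_B$, inequality (2) gives
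$$\Delta\le8(1+K)\sqrt N(\bar\varepsilon_A+\bar\varepsilon_B)+K\bar\zeta .$$
Substitute $K=10N^{3/2}$ or $K=14\sqrt N$. □

*Proof of Theorem 13.* Put $\bar\tau=\sum_e\bar\tau_e$. If all $k_e$ vanish, keep the $\rho_v$ and put $r=0$. Otherwise $L\ge2$, and Lemmas 14 and 6(a) give repaired representations with
$$r\le\tfrac32N^2L\sum_ek_e\le N^2L\bar\tau^2 .$$
Conjugate each $\rho'_v$ to equal $\rho_v$ on an invariant subspace of codimension at most $r$. The trace estimate above shows that each squared mismatch grows by at most $8r$.

By Lemma 6(b), there are unitaries $u_e$ such that $u_es_e$ intertwines the repaired restrictions and
$$\sum_e\|u_e-I\|_F\le\bar\tau+3m\sqrt r\le4mN\sqrt L\,\bar\tau=:b .$$
Put $w_v=I$ at a root, and determine the other $w_v$ by $w_{e^-}=w_{e^+}u_e$ along the tree. Then $\|w_v-I\|_F\le b$. The representations $w_v\rho'_vw_v^*$ and the unitaries $w_{e^+}u_es_ew_{e^-}^*$ form a system with zero mismatches. The former have moved by at most $2\sqrt r+2b\le3b$, and the latter by at most $3b$. □

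# D Lower Bounds and Extremal Examples

*Proof of Proposition 10.* Choose angles $0\le\phi_H\le2\arcsin(x_H/2)$ and $0\le\theta<2\arcsin(x/2)$, taking $\theta=0$ if $x=0$. They can be chosen so that
$$\gamma:=\phi_A+\phi_B+2\theta\le\pi,\qquad2\sin(\gamma/2)\ge\delta^\star(x_A,x_B,x)-\epsilon .$$

*The groups.* Let $d=2^n\ge4$. Let $C\subset\mathrm U(d)$ be generated by the matrices $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ in each of the $n$ tensor factors. It consists of $2d^2$ signed permutation matrices, and every $c\ne\pm I$ is conjugate to $-c$. The involution
$$\Phi=d^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes n}$$
normalizes $C$. Put $G=C\rtimes(\langle h_A\rangle\times\langle h_B\rangle)$, where $h_A,h_B$ are involutions that both act as conjugation by $\Phi$. The subgroups $A=C\langle h_A\rangle$ and $B=C\langle h_B\rangle$ meet in $C$.

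*The modules.* Let $P$ project onto the first coordinate, and put $Q=\Phi P\Phi$. The Hermitian matrix $W=(P-Q)/\sqrt{1-1/d}$ has spectrum $\{1,-1,0\}$, and $\Phi W\Phi=-W$. Put $v=\exp(\mathrm i\theta W)$ and define
$$\widehat\rho_A(c)=c,\quad\widehat\rho_A(h_A)=\Phi,\qquad\widehat\rho_B(c)=v^*cv,\quad\widehat\rho_B(h_B)=v^*\Phi v .$$
Let $F_H$ equal $\widehat\rho_H$, except that
$$F_A(h_A)=\exp(\mathrm i\phi_AW)\Phi,\qquad F_B(h_B)=v^*\Phi v\exp(\mathrm i\phi_BW).$$
Then $\alpha_H\le x_H$ and $S(h_A,h_B)=\exp(\mathrm i\gamma W)$.

*The mismatch.* If $\theta=0$, then $\tau=0$. Otherwise put $\omega=\exp(\mathrm i\theta)-1$. Since $\|PQ\|_{\rm op}=d^{-1/2}$, in operator norm
$$v=I+\mathrm i\sin\theta\,W+(\cos\theta-1)W^2=I+\omega P+\bar\omega Q+O(d^{-1/2}).$$
For $c\in C$, the matrices $X=P-cPc^*$ and $Y=Q-cQc^*$ are Hermitian contractions. The conjugates of $P$ under $C$ project onto coordinate vectors, and those of $Q$ onto vectors with entries $\pm d^{-1/2}$. Thus $\|XY\|_{\rm op}\le4d^{-1/2}$. For the block row $M=(X\ \ Y)$,
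$$\|X^2+Y^2\|_{\rm op}=\|MM^*\|_{\rm op}=\|M^*M\|_{\rm op}\le1+\|XY\|_{\rm op}.$$
Therefore $\|\omega X+\bar\omega Y\|_{\rm op}^2\le|\omega|^2(1+3\|XY\|_{\rm op})$. It follows that
$$\tau=\max_c\|v-cvc^*\|_{\rm op}\le2\sin(\theta/2)+O(d^{-1/2}),$$
which is at most $x$ for large $d$.

*The error.* Let $y$ come from $\widetilde\rho$. If $\widetilde\rho(-I)\ne-I$, this involution has eigenvalue one, so the error at the pair $(-I,1)$ is two. Otherwise the character of $\widetilde\rho|_C$ vanishes outside $\{\pm I\}$. Its squared norm is $2d^2/|C|=1$, so it is irreducible. The involutions $\widetilde\rho(h_A)$ and $\widetilde\rho(h_B)$ implement the same automorphism of it. By Schur's lemma they agree up to sign, so $y(h_A,h_B)=\pm I$. The distances from $\exp(\mathrm i\gamma W)$ to $I$ and $-I$ are $2\sin(\gamma/2)$ and $2$. □

*Proof of Proposition 11.* Write $y(a,b)=\rho'_A(a)\rho'_B(b)$, and let $D$ be its root-mean-square error. Put
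$$T_H=\mathbb E_h\,\rho'_H(h)\widehat\rho_H(h)^*,\qquad D_H^2=\mathbb E_h\|\widehat\rho_H(h)-\rho'_H(h)\|_F^2 .$$
Unitary invariance, independence of $a$ and $b$, and (5) give
$$D^2=\mathbb E\|\rho'_A(a)^*\widehat\rho_A(a)-\rho'_B(b)\widehat\rho_B(b)^*\|_F^2=2d-2\operatorname{Re}\operatorname{tr}(T_A^*T_B)\ge\tfrac12(D_A^2+D_B^2).$$
Lemma 6(a) now yields $D^2\ge R$.

By (5), $D_H^2/2$ is the squared distance from $I$ to the $H$-intertwiners. Every $H$-intertwiner is a $C$-intertwiner, so the root-mean-square distance between $\widehat\rho_H$ and $\rho'_H$ on $C$ is at most $D_H$. Since $\rho'_A=\rho'_B$ on $C$, we obtain $\bar\tau\le D_A+D_B\le2D$. Finally, (2) gives $\Delta\le2\bar\tau+6\sqrt R\le10D$. □

*Proof of Proposition 12.* Exactly two integers in $(0,pq)$ are divisible by $p$ and congruent to $\pm1$ modulo $q$. Their sum is $pq$. Let $n_A$ be the larger, let $n_B$ be the adjacent multiple of $q$, and put $d=\max(n_A,n_B)$. Since $pq/2\le n_A\le pq-p$,
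$$d<pq,\qquad n_A+n_B=2d-1\ge pq-1\ge q^2/2=N/12 .$$

Fix a faithful character $\lambda$ of $C$. Let $\widehat\rho_H$ act on the first $n_H$ coordinates by a sum of irreducibles on which $C$ acts through $\lambda$. Let it act trivially on the remaining coordinate, if there is one. The two restrictions to $C$ differ only in the last diagonal entry. Hence $k=1$ and $\bar\tau^2=\mathbb E|\lambda(c)-1|^2=2$.

In a $d$-dimensional pair with equivalent restrictions, the multiplicity of $\lambda$ is divisible by both $p$ and $q$. It is smaller than $pq$, so it is zero. Thus $R\ge n_A+n_B$.

Take $F_H=\widehat\rho_H$. Proposition 11 shows that every exact predictor has root-mean-square error at least $\sqrt{N/12}\ge\sqrt N\,\bar\tau/5$. Here $\beta_H=\bar\varepsilon_H=0$ and $\bar\zeta=\bar\tau$. This proves the claims about $K$ and the coefficient of $\bar\zeta$.

For the other coefficient, redefine $F_B$ on $C$ to equal $\widehat\rho_A$. Then $\bar\zeta=\bar\varepsilon_A=0$. The change has root-mean-square size $b=\sqrt{12/N}$ on $B$, so $\bar\varepsilon_B\le3b$. Every exact predictor still has root-mean-square error at least $1/b-b$. The coefficient of $\bar\varepsilon_A+\bar\varepsilon_B$ must therefore be at least
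$$\frac{1/b-b}{3b}=\frac N{36}-\frac13\ge\frac N{50},$$
since $N\ge54$. □
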